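# A Riemannian submersion whose minimax risk has no second-order term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point $\theta$ of a closed submanifold $\Theta$ of Euclidean space is observed in Gaussian noise of size $\epsilon$. Its image under a smooth map $\gamma:\Theta\to\Lambda$ is estimated, with squared Riemannian distance as loss. Butler and Levit define the second-order minimax risk of this problem as a limit for $\epsilon\to0$, and relate it to the spectrum of a sub-Laplacian. We show that the limit need not exist. For every $m\ge2$ we construct a $C^\infty$ Riemannian submersion, from an embedded torus of large dimension onto a flat $m$-torus, whose minimax risk is $m\epsilon^2+\rho_\epsilon\epsilon^4$ with $\rho_\epsilon$ bounded and not convergent. The restriction on $m$ is necessary: when $\Lambda$ is a circle, the limit exists for every smooth map and is determined by smooth priors.

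## 1. Introduction

Efficient estimators in a regular problem share the leading term of their risk, so one compares them by the next term. This presupposes that the minimax risk has a next term. We show that it need not have one, even when the noise is Gaussian and the map to be estimated is smooth and has no critical points.

For a bounded normal mean, Levit [9] and Bickel [2] identified the second term of the minimax risk with a Dirichlet eigenvalue. Landsman and Levit [8] showed that the effect of a nuisance parameter is governed by a vector field. The work closest to ours is that of Butler and Levit [4, 5] on maps between manifolds. More recent geometric expansions, such as [1], concern given estimators at a fixed parameter. We know of no earlier smooth example in which the second-order minimax risk fails to exist.

The setting is that of [4]. Let $\iota:\Theta\to\mathbf E$ be an isometric embedding of a closed Riemannian manifold in a Euclidean space. Let $\gamma$ be a smooth map from $\Theta$ to a closed Riemannian manifold $\Lambda$. One observes $X=\iota(\theta)+\epsilon\xi$, with $\xi$ standard Gaussian. An estimator $g:\mathbf E\to\Lambda$ has risk $R_\epsilon(g,\theta)=E_\theta\operatorname{dist}(g(X),\gamma(\theta))^2$. Put
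$$\rho_\epsilon=\epsilon^{-4}\inf_g\sup_\theta\big(R_\epsilon(g,\theta)-\epsilon^2|d\gamma(\theta)|^2\big).$$
For a Riemannian submersion onto an $m$-manifold, $|d\gamma|^2=m$, so the ordinary minimax risk is $m\epsilon^2+\rho_\epsilon\epsilon^4$.

### 1.1. Results

In [4, §5] the second-order minimax risk is defined as $r(\Theta)=\lim_{\epsilon\to0}\rho_\epsilon$. It is identified there with the largest eigenvalue of a sub-Laplacian with potential, assuming that this eigenvalue exists. A reformulation is suggested for the remaining cases. The formula is not in question when there is a smooth positive eigenfunction.

Theorem 6.3 shows that no reformulation can cover all smooth maps. Throughout the paper let
$$\epsilon_k=e^{-k^2},\qquad \epsilon_k'=e^{-(k+1/2)^2}.$$
For each $m\ge2$, the theorem gives a Riemannian submersion onto a flat $m$-torus with
$$\limsup_k\rho_{\epsilon_k'}<\liminf_k\rho_{\epsilon_k}.$$
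Riemannian submersions are one of the two classes of applications in [4]. For this class as a whole, the expansion $m\epsilon^2+O(\epsilon^4)$ cannot be continued by another term. Theorem 7.1 shows that $m=2$ is the threshold: for every smooth map to a circle, $\rho_\epsilon$ converges to the Bayesian lower bound of [4].

### 1.2. Note to Reader

A fixed smooth prior cannot detect the oscillation. Our priors have width of order $\epsilon$ in some directions. At that width, it matters that the density of the observation must be a Gaussian mixture. Because of this constraint, three Gaussians can be closer to a common mixture when their centres differ than when they coincide. We build a map which offers the displaced configuration at the noise levels $\epsilon_k$, and only the concentric one at the levels $\epsilon'_k$.

Section 2 formulates a Euclidean version of the problem. Section 3 proves the inequality for three Gaussians, and Section 4 converts it into an inequality for Fisher information. Section 5 uses shrinkage in auxiliary variables to select the configuration. Section 6 realizes the result by a Riemannian submersion, and Section 7 treats one-dimensional targets.

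We use two general theorems.

* **The minimax theorem [6].** If a real function is affine and continuous in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set, then $\max\inf=\inf\max$.
* **Nash's theorem [11].** A closed smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space whose dimension depends only on the dimension of the manifold.

We write $P[\psi]=\int\psi\,dP$, $\Delta=\sum\partial_j^2$ and $\mathcal F(\mu)=\int|\nabla\mu|^2/\mu$. Norms of tensors are Hilbert–Schmidt norms.

## 2. The Euclidean Problem

### 2.1. The gain of a prior

Let $f\in C_c^\infty(\mathbb R^D,\mathbb R^m)$ and $X=\theta+\epsilon\xi\in\mathbb R^D$. Define
$$U_f=f-\tfrac12\epsilon^2\Delta f,\qquad S_f=\epsilon^{-2}\big(U_f(X)-f(\theta)\big).$$
Taylor's formula at $\theta$ gives
$$S_f=\epsilon^{-1}df(\xi)+\tfrac12\big(\nabla df(\xi,\xi)-\Delta f\big)+\epsilon P_3(\xi)+O\big(\epsilon^2(1+|\xi|)^4\big),\tag{2.1}$$
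where $P_3$ is a combination of Hermite polynomials of degree three. By orthogonality,
$$E_\theta|S_f|^2=\epsilon^{-2}|df|^2+\tfrac12|\nabla df|^2+O(\epsilon).\tag{2.2}$$
The *gain* of a prior $\lambda$ is
$$I_\epsilon(f,\lambda)=E\big|E[S_f\mid X]\big|^2.$$
It is additive over the components of $f$, and the Bayes risk equals $\epsilon^4(E|S_f|^2-I_\epsilon)$.

A *test function* is a family $H=H_\epsilon$ of smooth real functions, supported in a fixed compact set, with $|\nabla^jH|\le C_j\epsilon^{-j}$ for all $j\ge0$. For real $f$ put
$$\Psi(f,H)=H^2+2\langle\nabla f,\nabla H\rangle-\epsilon^2\langle\nabla df,\nabla dH\rangle .$$
The next lemma is a form of Stein's unbiased risk estimate [12].

**Lemma 2.1.** *Uniformly in $\theta$,*
$$E_\theta\big(H(X)^2+2H(X)S_f\big)=E_\theta\Psi(f,H)(X)+O(\epsilon).$$

*Proof.* By (2.1) and Gaussian integration by parts,
$$E_\theta HS_f=E_\theta\big[\langle\nabla f(\theta),\nabla H(X)\rangle+\tfrac12\epsilon^2\langle\nabla df(\theta),\nabla dH(X)\rangle\big]+O(\epsilon).$$
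Substitute $\nabla f(\theta)=\nabla f(X)-\epsilon\nabla df(\theta)\xi+O(\epsilon^2|\xi|^2)$ and integrate by parts once more. Replacing $\nabla df(\theta)$ by $\nabla df(X)$ then costs $O(\epsilon)$. ∎

### 2.2. Oscillating maps

Say that $f=(f_a)$ *oscillates* if there are a compactly supported probability measure $\mu$ and a function $\Phi\in C_c(\mathbb R^D)$ with the following properties.

**(A)** There are priors $\lambda_k$, supported in a fixed compact set and converging weakly to $\mu$, such that
$$\limsup_k I_{\epsilon_k}(f,\lambda_k)+\mu[\Phi]<0.$$

**(B)** Along $\epsilon=\epsilon'_k$ there are test functions $H_a$ such that each $\Psi_a=\Psi(f_a,H_a)$ is a test function and, uniformly in $\theta$,
$$\sum_aE_\theta\Psi_a\le\Phi(\theta)+o(1).$$

**Remark.** For the inequality in (B), it suffices to check that $\limsup_k\sum_a E_{\theta_k}\Psi_a\le\Phi(\theta)$ whenever $\theta_k\to\theta\in\operatorname{supp}\mu$. Indeed, for each $c>0$, compactness then gives a neighbourhood of $\operatorname{supp}\mu$ on which the sum is eventually at most $\Phi+c$. The sum is bounded everywhere, and tends to zero uniformly outside a compact set. So (B) holds with a new function equal to $\Phi+c$ on $\operatorname{supp}\mu$, and (A) survives if $c$ is small.

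**Lemma 2.2.** *If $f$ oscillates, there is $W\in C_c^\infty(\mathbb R^D)$ such that*
$$\rho^0_\epsilon=\sup_\lambda\Big\{\lambda\big[\tfrac12|\nabla df|^2+W\big]-I_\epsilon(f,\lambda)\Big\}\tag{2.3}$$
*satisfies $\limsup\rho^0_{\epsilon'_k}<\liminf\rho^0_{\epsilon_k}$.*

*Proof.* Expanding $E(H_a+E[S_{f_a}|X])^2\ge0$ and using Lemma 2.1 gives $I_{\epsilon'_k}(f,\lambda)\ge-\lambda[\Phi]-o(1)$, uniformly in $\lambda$. For $W=-\Phi-\frac12|\nabla df|^2$, the upper limit is therefore at most zero, while the lower limit is positive by (A). Approximate this $W$ uniformly by a smooth one. ∎

### 2.3. Reduction to two components

**Lemma 2.3.** *If some map oscillates, then some map with values in $\mathbb R^2$ oscillates.*

*Proof.* Let $f$ oscillate, and add a real variable $\vartheta$. Choose a probability density $\nu$ that is positive exactly on $(-L,L)$, with $\sqrt\nu$ smooth. Choose $e_a\in C_c^\infty(-L,L)$ with disjoint supports and $\nu[e_a^2]=1$. We obtain these by dilating a fixed choice for $L=1$. Put
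$$\tilde f_1=M\vartheta,\qquad \tilde f_2=\sum_ae_a(\vartheta)f_a(\theta),$$
cutting off $\tilde f_1$ outside a neighbourhood of all the supports that occur below. Use the priors $\nu\otimes\lambda_k\to\nu\otimes\mu$.

*Property (A).* Integration by parts in $\vartheta$ bounds the gain of $\tilde f_1$ by $M^2\mathcal F(\nu)+o(1)$. Together with (2.1), it also gives
$$I_\epsilon(e_a,\nu)^{1/2}\le\|(e_a'\nu)'/\nu\|_{L^2(\nu)}+\|e_a''\|_{L^2(\nu)}+o(1)=O(L^{-2})+o(1).$$
We have $S_{e_af_a}=U_{e_a}S_{f_a}+f_a(\theta)S_{e_a}+O(\epsilon^2)$, and the two groups of variables are independent. The $U_{e_a}$ have disjoint supports and $EU_{e_a}^2\to1$. Hence
$$\limsup I_{\epsilon_k}(\tilde f,\nu\otimes\lambda_k)\le M^2\mathcal F(\nu)+\limsup I_{\epsilon_k}(f,\lambda_k)+O(L^{-2}).$$

*Property (B).* Define $l_a\in C_c^\infty(-L,L)$ by $2(l_a\nu)'=(e_1^2-e_a^2)\nu$. Let $h\in C_c^\infty(-L,L)$ equal $\nu'/\nu$ on the supports of the $l_a$. Take
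$$\tilde H_1=Mh+M^{-1}\sum_a l_a\Psi_a,\qquad \tilde H_2=\sum_a e_aH_a,$$
with $\tilde H_1$ cut off in $\theta$ outside a neighbourhood of $\operatorname{supp}\mu$. These are test functions, as are the resulting $\Psi$'s. Near $\operatorname{supp}(\nu\otimes\mu)$,
$$\begin{aligned}\Psi(\tilde f_1,\tilde H_1)&=M^2(h^2+2h')+\sum_a(e_1^2-e_a^2)\Psi_a+M^{-2}\Big(\sum_a l_a\Psi_a\Big)^2,\\ \Psi(\tilde f_2,\tilde H_2)&=\sum_a e_a^2\Psi_a+2\sum_a (e_a')^2f_aH_a+O(\epsilon).\end{aligned}$$
So the local form of (B) holds with
$$\tilde\Phi=M^2(h^2+2h')+e_1^2\Phi+CL^{-2}+C_LM^{-2},$$
where the constants do not depend on $h$. Finally,
$$\nu[h^2+2h']=\nu[(h-\nu'/\nu)^2]-\mathcal F(\nu).$$
Choose $L$ large, then $M$ large, and then $h$ close to $\nu'/\nu$ in $L^2(\nu)$. The strict inequality in (A) is preserved. ∎

## 3. Barycentres of Gaussians

We identify Gaussian laws with their densities. Let $\mathcal C_n$ be the cone of functions $\lambda*\mathcal N(0,\frac12I)$, where $\lambda$ is a finite nonnegative measure on $\mathbb R^n$.

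### 3.1. One variable

In $L^2(\mathbb R)$ put
$$\mathcal K=\{\sqrt q:q\in\mathcal C_1\},\qquad \phi_0=\sqrt{\mathcal N(0,1)},\qquad \phi_1=\sqrt{\mathcal N(0,1/4)}.$$
For $r\ge0$ define
$$d(r)=\operatorname{dist}(r\phi_0+\phi_1,\mathcal K)^2,\qquad \omega(r)=d(0)-d(r).$$

**Lemma 3.1.** *The function $\omega$ is 2-Lipschitz, $|\omega(r)|\le\min(1,2r)$, and $\omega(r)\to d(0)>0$ as $r\to\infty$.*

*Proof.* Since $r\phi_0\in\mathcal K$, we have $d\le1$. Also $\sqrt d$ is 1-Lipschitz. This gives the first two claims.

Every $q\in\mathcal C_1$ satisfies $q\le\pi^{-1/2}\int q$. This condition is closed in $L^1$ and fails for $\phi_1^2$, so $d(0)>0$.

For $h\in C_c(\mathbb R)$ let $Ph=h*\mathcal N(0,\frac12)$. When $r$ is large, $r^2\mathcal N(0,\frac12)+2rh\ge0$, and so $q_r=r^2\phi_0^2+2rPh\in\mathcal C_1$. We have $\sqrt{q_r}-r\phi_0\to Ph/\phi_0$ pointwise, with domination by $2|Ph|/\phi_0\in L^2$. Thus
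$$\limsup_{r\to\infty}d(r)\le\|\phi_1-Ph/\phi_0\|^2.$$
The functions $Ph/\phi_0$ are dense in $L^2$. Indeed, if $g$ is orthogonal to all of them, the two-sided Laplace transform of $g(u)e^{-3u^2/4}$ vanishes, so $g=0$. Hence $d(r)\to0$. ∎

### 3.2. Three lines

For $a,\eta>0$, $b\in\mathbb R$ and $(y,u)\in\mathbb R^2\times\mathbb R$, set
$$G_1=ae^{-(y_1-b)^2-\eta y_2^2},\qquad G_2=ae^{-(y_1-y_2)^2-\eta y_2^2},\qquad G_3=e^{-y_2^2-\eta y_1^2},$$
$$F_b(y,u)=(G_1+G_2)(y)\phi_0(u)+G_3(y)\phi_1(u).$$
The $G_i$ lie along three lines, which are concurrent when $b=0$. Define
$$M_0(F)=\|F\|^2-\int\operatorname{dist}(F(y,\cdot),\mathcal K)^2\,dy.$$

**Lemma 3.2.** *There are $a,b,\eta$ such that $M_0(F_b)>M_0(F_0)$.*

*Proof.* As $\mathcal K$ is a cone, $M_0(F_b)$ equals a quantity independent of $b$ plus
$$2\int G_1G_2+2\langle\phi_0,\phi_1\rangle\int(G_1+G_2)G_3+\int G_3^2\,\omega\Big(\frac{G_1+G_2}{G_3}\Big).$$
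Let $\eta\to0$. The first two terms have finite limits independent of $b$. The last integrand is dominated by the value of $2(G_1+G_2)G_3$ at $\eta=0$, so its integral tends to
$$Q(a,b)=\int e^{-2y_2^2}\,\omega\Big(ae^{y_2^2}\big(e^{-(y_1-b)^2}+e^{-(y_1-y_2)^2}\big)\Big)dy.$$
It suffices to arrange $Q(a,b)>Q(a,0)$.

Since $|\omega(r+r')-\omega(r)-\omega(r')|\le4\min(r,r')$, we have $Q(a,b)\to2Q_1(a)$ as $b\to\infty$, where
$$Q_1(a)=\int e^{-2y_2^2}\,\omega\big(ae^{y_2^2-y_1^2}\big)dy.$$
Now fix $y_2$ and $c\in(0,1)$, and let $a\to\infty$. In both $Q(a,0)$ and $Q_1(a)$, the argument of $\omega$ tends to infinity uniformly on $|y_1|\le(1-c)\sqrt{\log a}$. Its integral over $|y_1|\ge(1+c)\sqrt{\log a}$ tends to zero. In both cases, therefore,
$$\int\omega(\cdots)\,dy_1=(2d(0)+o(1))\sqrt{\log a}.$$
These integrals are also $O(\sqrt{\log a}+|y_2|)$, uniformly in $y_2$. Dominated convergence gives $Q(a,0)\sim Q_1(a)\to\infty$. Choose $a$ with $2Q_1(a)>Q(a,0)$, then $b$ large, then $\eta$ small. ∎

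For nonnegative densities of mass at most one, write $\mathsf d(q,q')=2\arccos\int\sqrt{qq'}$. On probability densities this is the Fisher–Rao distance.

**Proposition 3.3.** *There are positive definite $3\times3$ matrices $C_i$, vectors $b_i$, weights $w_i>0$ $(i=1,2,3)$, and a compactly supported probability measure $\lambda^*$ such that, with $q^*=\lambda^**\mathcal N(0,\frac12I)$,*
$$\mathcal E_1:=\sum_iw_i\,\mathsf d\big(q^*,\mathcal N(b_i,C_i)\big)^2\;<\;\mathcal E_0:=\inf_{q\in\mathcal C_3,\ \int q\le1}\ \sum_iw_i\,\mathsf d\big(q,\mathcal N(0,C_i)\big)^2 .$$

*Proof.* For $F\ge0$ in $L^2(\mathbb R^3)$ put
$$M(F)=\sup_{q\in\mathcal C_3}\Big(2\langle\sqrt q,F\rangle-\int q\Big)=\sup_{q\in\mathcal C_3,\ \int q\le1}\langle\sqrt q,F\rangle^2 .$$
Every slice $q(y,\cdot)$ belongs to $\mathcal C_1$, so $M\le M_0$. The dilation $F^L(y,u)=L^{-1}F(y/L,u)$ preserves $M_0$.

We claim that $M(F^L)\to M_0(F)$ as $L\to\infty$. Approximating $F$ by step functions of $y$ shows that $2\langle\sqrt q,F\rangle-\int q$ comes arbitrarily close to $M_0(F)$ for finite sums $q=\sum1_{B_j}(y)q_j(u)$, with disjoint squares $B_j$ and $q_j\in\mathcal C_1$. Convolving $L^{-2}q(y/L,u)$ in $y$ with $\mathcal N(0,\frac12I)$ puts it in $\mathcal C_3$. This changes it by $o(1)$ in $L^1$, and hence changes its square root by $o(1)$ in $L^2$. The claim follows.

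Thus $M(F_b^L)>M(F_0^L)$ for large $L$. We can write
$$F_b^L=\sum c_i\sqrt{\mathcal N(b_i,C_i)},\qquad F_0^L=\sum c_i\sqrt{\mathcal N(0,C_i)},\qquad c_i>0.$$
After truncating a mixing measure, we obtain $q^*$ of the required form with
$$\sum c_ia_i^*>\sup_{q\in\mathcal C_3,\ \int q\le1}\sum c_ia_i(q),$$
where $a_i^*=\int\sqrt{q^*\mathcal N(b_i,C_i)}$ and $a_i(q)=\int\sqrt{q\,\mathcal N(0,C_i)}$.

The function $\varphi(a)=4\arccos^2a$ is convex on $[0,1]$, with finite negative derivative. For $w_i=-c_i/\varphi'(a_i^*)$ we get
$$\sum w_i\varphi(a_i(q))\ge\sum w_i\varphi(a_i^*)+\sum c_i\big(a_i^*-a_i(q)\big),$$
which proves the proposition. ∎

## 4. Fisher Information on a Tripod

### 4.1. The construction

Fix $\zeta\ge0$ with $\sqrt\zeta\in C_c^\infty(\mathbb R)$ and $\zeta=1$ on $[-1,1]$. Rescale the weights of Proposition 3.3 so that $\sum w_i\int\zeta=1$. Let $0<\delta<1/4$ satisfy $\delta I<2C_i$. Let $\kappa$ be a probability density with $\sqrt\kappa\in C_c^\infty(-\delta,\delta)$. Then
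$$\mu(x)=\sum_{i=1}^3w_i\,\zeta(x_i)\prod_{j\ne i}\kappa(x_j)$$
is a probability density on $\mathbb R^3$ with $\mathcal F(\mu)<\infty$. On its support, at most one coordinate exceeds $\delta$.

Choose smooth matrix functions $\Sigma_i(t)$ with
$$\Sigma_i=I\ \ (t\le\delta),\qquad \Sigma_i=\delta I\ \ (2\delta\le t\le1-2\delta),\qquad \Sigma_i=2C_i\ \ (t\ge1-\delta).$$
On each of the two remaining intervals, let $\Sigma_i(t)$ be a convex combination of its end values. Put $N_i=\Sigma_i^{1/2}$ and $A_i=-\dot N_iN_i^{-1}$. For fixed $i$ these matrices commute, so $A_i$ is symmetric. For functions $h(x,Y)$ on $\mathbb R^3\times\mathbb R^3$ define
$$\mathcal L_ih=\partial_{x_i}h+\langle A_i(x_i)Y,\nabla_Yh\rangle-\tfrac12\operatorname{tr}\big(A_i(x_i)\nabla_Y^2h\big).$$
The formal adjoint is
$$\mathcal L_i^*p=-\partial_{x_i}p-\operatorname{div}_Y\big(A_iYp+\tfrac12A_i\nabla_Yp\big).$$

We consider random pairs $(x,T)$, where $x$ has density $\mu$ and $T$ lies in the compact space $\mathbb R^3\cup\{\infty\}$. Put $Y=T+\xi$, with $\xi$ an independent standard Gaussian and $\infty+\xi=\infty$. Let $\mathcal H$ consist of the functions $h_0(x)+h_1(x,Y)$ with $h_0,h_1\in C_c^\infty$. It is preserved by $\mathcal L_i$.

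Suppose that $\psi(Y)=\int\hat\psi(v)e^{\mathrm i\langle v,Y\rangle}dv$ is real, with $\hat\psi\in C_c^\infty$. For fixed $i$ put
$$\psi_t(Y)=\int\hat\psi(v)\exp\big(\mathrm i\langle v,N_i(t)Y\rangle+\tfrac14|N_i(t)v|^2\big)dv .$$
These Schwartz functions are bounded uniformly in $t$ and $\delta$. Direct calculation gives, for each fixed $T$,
$$\mathcal L_i\psi_{x_i}=0,\qquad E\psi_t(T+\xi)=E\psi\big(N_i(t)(T+\xi/\sqrt2)\big).\tag{4.1}$$

### 4.2. Displaced and concentric ends

Put $b_i'=(2C_i)^{-1/2}b_i$.

**Lemma 4.1.** *There is a pair $(x,T)$ such that $T$ is finite with Gaussian tails, and $T=b_i'$ whenever $x_i>1-\delta$. The density $p$ of $(x,Y)$ is continuous and piecewise smooth, and*
$$J^*:=\sum_i\int\frac{(\mathcal L_i^*p)^2}{p}\le\mathcal F(\mu)+\mathcal E_1+o(1)\qquad(\delta\to0).$$

*Proof.* If all $x_i\le\delta$, give $T$ the conditional law $\lambda^*$. If $t=x_i>\delta$, give $N_i(t)T$ the conditional law
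$$\lambda^**\mathcal N\big(0,\tfrac12(I-\Sigma_i(t))\big)\quad(t\le2\delta),\qquad \mathcal N\big(b_i,C_i-\tfrac12\Sigma_i(t)\big)\quad(t\ge1-2\delta).$$
On the middle interval $[2\delta,1-2\delta]$, join the square roots of the two end densities by a great circle arc of constant speed.

Write $p=\mu(x)p_x(Y)$. Since $\int\mathcal L_i^*p_x\,dY=0$,
$$J^*=\mathcal F(\mu)+\sum_i\int\mu(x)\int\frac{(\mathcal L_i^*p_x)^2}{p_x}\,dY\,dx.$$
On each side of the middle interval, the law of $N_i(t)(T+\xi/\sqrt2)$ is constant in $t$. By (4.1), $\mathcal L_i^*p_x$ therefore vanishes unless $x_i$ lies in the middle interval.

On that interval $A_i=0$, and $x_i$ has density $w_i$. The arc has Fisher information $\mathsf d_i^2/(1-4\delta)^2$, where $\mathsf d_i$ is the distance between its ends. Dilation and convolution do not increase this information. Finally, $\mathsf d_i\to\mathsf d(q^*,\mathcal N(b_i,C_i))$ as $\delta\to0$. ∎

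**Lemma 4.2.** *Let $\mathcal E<\mathcal E_0$. For all small $\delta$, every pair with $T=0$ almost surely on $\bigcup_i\{x_i>1-\delta\}$ satisfies*
$$J:=\sum_i\sup_{h\in\mathcal H}\big\{-E(h^2+2\mathcal L_ih)(x,Y)\big\}\ge\mathcal F(\mu)+\mathcal E .$$

*Proof.* Suppose that the inequality fails along a sequence $\delta\to0$.

*Step 1: three curves of measures.* The Riesz theorem gives functions $s_i(x,Y)$ with
$$E\mathcal L_ih=-Ehs_i\quad(h\in\mathcal H),\qquad J=\sum Es_i^2.$$
Functions $h$ of $x$ alone show that $E[s_i|x]=\partial_i\mu/\mu$. Hence $\sigma_i=s_i-\partial_i\mu/\mu$ satisfies $\sum E\sigma_i^2\le\mathcal E$.

Let $p_x$ be the conditional law of $Y$. Applying the identity to $h$ times $\mu^{-1}$ times a function in $C_c^\infty(\{\mu>0\})$ gives
$$\partial_{x_i}p_x[h]=p_x[\mathcal L_ih]+p_x[h\sigma_i]$$
in the sense of distributions on $\{\mu>0\}$. By truncation, this extends to $h$ that are Schwartz in $Y$.

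For $|t|<1$, let $P_i(t)$ and $j_i(t)^2$ be the averages of $p_x$ and $p_x[\sigma_i^2]$ over the plane $x_i=t$, with weight $\prod_{j\ne i}\kappa(x_j)$. The last identity allows us to take $P_i$ weakly continuous. The definition of $\mu$ and Cauchy–Schwarz give
$$\sum_iw_i\int_{-1}^1j_i^2\le\mathcal E,\qquad \Big|\frac d{dt}P_i(t)[h]\Big|\le j_i(t)\,P_i(t)[h^2]^{1/2}.\tag{4.2}$$
The second inequality holds for $h=h(x_i,Y)$, almost everywhere on any interval where $\mathcal L_ih=0$.

*Step 2: their ends.* Let $\bar\lambda$ be the average of the conditional laws of $T$ with weight $\prod_{j=1}^3\kappa(x_j)$. Along a subsequence, $\bar\lambda$ converges to some $\lambda$ on $\mathbb R^3\cup\{\infty\}$. Put $q=\lambda*\mathcal N(0,\frac12I)$. Its restriction to $\mathbb R^3$ lies in $\mathcal C_3$, and it does not depend on $i$.

By (4.1) and (4.2), the function $t\mapsto P_i(t)[\psi_t]$ varies by $O(\sqrt\delta)$ on each of $[-\delta,2\delta]$ and $[1-2\delta,1)$. Its average against $\kappa$ tends to $q[\psi]$. For $t>1-\delta$ it equals $\mathcal N(0,C_i)[\psi]$.

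On the middle interval, $\psi_t(Y)=\psi(\sqrt\delta Y)+O(\delta)$. Let $Q_i(t)$ be the image of $P_i(t)$ under $Y\mapsto\sqrt\delta Y$. The admissible $\psi$ are dense in $C_0(\mathbb R^3)$, so
$$Q_i(2\delta)\to q,\qquad Q_i(1-2\delta)\to\mathcal N(0,C_i)$$
weakly on $\mathbb R^3\cup\{\infty\}$.

*Step 3: their lengths.* Let $(\varphi_l)$ be a finite smooth partition of unity whose members are constant near infinity. Put $a_l(t)=Q_i(t)[\varphi_l]$. On the middle interval, (4.2) applies to all linear combinations of the functions $\varphi_l(\sqrt\delta Y)$. Since $(\sum c_l\varphi_l)^2\le\sum c_l^2\varphi_l$, it yields $\sum\dot a_l^2/a_l\le j_i^2$.

The curve $(\sqrt{a_l})_l$ on the unit sphere thus has speed at most $j_i/2$. By Step 2,
$$\Big(2\arccos\sum_l\sqrt{q[\varphi_l]\,\mathcal N(0,C_i)[\varphi_l]}\Big)^2\le\liminf_{\delta\to0}\int_{-1}^1j_i^2 .$$
For increasingly fine partitions of increasingly large balls, the sum tends to $\int_{\mathbb R^3}\sqrt{q\,\mathcal N(0,C_i)}$. Multiplying by $w_i$ and adding gives $\mathcal E_0\le\mathcal E$, a contradiction. ∎

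Fix $\mathcal E\in(\mathcal E_1,\mathcal E_0)$. Fix $\delta$ so small that Lemma 4.2 holds and $J^*<\mathcal F(\mu)+\mathcal E$. Let $\chi:\mathbb R\to[0,1]$ be smooth and positive exactly on $(1-\delta,\infty)$. Put
$$\Pi(x,T)=\tfrac13\sum_i\chi(x_i)^2\min(1,|T|^2).$$

**Proposition 4.3.** *There are $h_i\in\mathcal H$, $K\ge0$ and a continuous function $\Phi_0$ such that $J^*+\mu[\Phi_0]<0$ and, for all fixed $x$ and $T$,*
$$\sum_iE(h_i^2+2\mathcal L_ih_i)(x,T+\xi)-K\Pi(x,T)\le\Phi_0(x).\tag{4.3}$$

*Proof.* Integrate the left side against a law of $(x,T)$ with first marginal $\mu$. These laws form a compact convex set. The integral is affine and continuous in the law, and convex in $(h_1,h_2,h_3,K)$.

Its infimum over the latter variables is $-\infty$ if $E\Pi>0$. Otherwise it is at most $-\mathcal F(\mu)-\mathcal E$, by Lemma 4.2. The minimax theorem gives one choice of $h_i$ and $K$ for which the maximum over all laws is less than $-J^*$. This maximum is $\mu[\Phi_0]$, where $\Phi_0(x)$ is the maximum over $T$ of the left side of (4.3). ∎

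## 5. An Oscillating Map

### 5.1. Shrinkage

The penalty $K\Pi$ will be produced by additional components of the map. The test function for them is a regularized James–Stein correction [7].

**Lemma 5.1.** *Let $\beta:\mathbb R^d\to\mathbb R^l$ be smooth, with $\tau=|d\beta|^2\ge1$. Let $\Omega\subset\mathbb R^d$ be compact and $c>0$. For all large $n$, the functions*
$$f_{ij}(w,z)=z_i\beta_j(w),\qquad z\in\mathbb R^n,$$
*admit $H_{ij}$ with the following properties. Both $H_{ij}$ and $\Psi(f_{ij},H_{ij})$ are test functions. Uniformly for $w\in\Omega$, as $\epsilon\to0$ and $z\to0$,*
$$\frac1n\sum_{i,j}E_{(w,z)}\Psi(f_{ij},H_{ij})\le-\tau(w)-\min\big(1,|\beta(w)|^2/\epsilon^2\big)+c+o(1).$$

*Proof.* Write the observation as $(X_w,X_z)$. Put
$$Z=X_z/\epsilon,\qquad B=\beta(X_w)/\epsilon,\qquad \varrho=1+|Z|^2+|B|^2,\qquad r=n/\varrho,$$
and let $H_{ij}=-rZ_iB_j$. Cut this function off outside a fixed neighbourhood of $\Omega\times\{0\}$. Inside that neighbourhood, with $\Xi=d\beta\,d\beta^{\mathsf T}$ evaluated at $X_w$,
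$$\Psi(f_{ij},H_{ij})=H_{ij}^2+2\big[B_j\partial_{Z_i}+Z_i(\Xi\partial_B)_j-\partial_{Z_i}(\Xi\partial_B)_j\big]H_{ij}+O(|X_z|).$$
Derivatives of order $j$ of $H$ in $(Z,B)$ are $O(\varrho^{-j/2})$. This gives the test function bounds, also where the cutoff varies.

For $n\ge4$, using $\operatorname{tr}\Xi=\tau$ and $r|Z|^2=n-r-r|B|^2$, we find
$$\begin{aligned}
\sum H_{ij}^2&\le nr|B|^2,\\
\sum B_j\partial_{Z_i}H_{ij}&=-r|B|^2\big(n-2|Z|^2/\varrho\big)\le-(n-2)r|B|^2,\\
\sum Z_i(\Xi\partial_B)_jH_{ij}&=-r|Z|^2\big(\tau-2\langle B,\Xi B\rangle/\varrho\big)\le-n\tau+\tau r+3\tau r|B|^2,\\
-\sum\partial_{Z_i}(\Xi\partial_B)_jH_{ij}&=\tau r\big(n-2|Z|^2/\varrho\big)-\frac{2r}{\varrho}\langle B,\Xi B\rangle\big(n-4|Z|^2/\varrho\big)\le n\tau r .
\end{aligned}$$
Up to $O(|X_z|)$, the quantity $n^{-1}\sum\Psi(f_{ij},H_{ij})$ is therefore at most
$$G_n=-2\tau+r\Big[2\tau\Big(1+\frac1n\Big)-\Big(1-\frac{4+6\tau}n\Big)|B|^2\Big].$$
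For fixed $n$ and bounded $\tau$, this is a bounded Lipschitz function of $(Z,B,\tau)$. At a cost $o(1)$ in expectation, we may evaluate $\tau$ at $w$ and replace $B$ by $b+d\beta(w)\xi$, where $b=\beta(w)/\epsilon$.

It remains to show that
$$EG_n\le-\tau-\min(1,|b|^2)+c$$
for large $n$, uniformly in $w\in\Omega$, $b$ and $EZ$. Take any sequence of these parameters with $n\to\infty$. We may assume that $w$ converges, that $n/(n+|EZ|^2)\to a\in[0,1]$, and that $b$ converges or tends to infinity. The variables $n/(1+|Z|^2)$ dominate $r$, are independent of $B$, and are bounded in $L^2$.

If $b$ converges, then $r\to a$ in probability, and
$$EG_n\to-\tau-(1-a)\tau-a|b|^2\le-\tau-\min(1,|b|^2).$$
If $|b|\to\infty$, the positive part of the square bracket is bounded and tends to zero in probability. Then $\limsup EG_n\le-2\tau\le-\tau-1$. ∎

### 5.2. Selecting the noise levels

**Proposition 5.2.** *There is an oscillating map.*

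*Proof.* Use the variables $w=(x,y,s,v)\in\mathbb R^3\times\mathbb R^3\times\mathbb R\times\mathbb R$ and $z\in\mathbb R^n$. Regard the density $\mu$ of Section 4 as a measure on the subspace where all variables except $x$ vanish. Put
$$c_0=\Big(1+\sum|b_i'|^2\Big)^{-1},\qquad K'=K/c_0.$$
Choose $c>0$ so small that
$$J^*+\mu[\Phi_0]+K'(c+c^2)<0.\tag{5.1}$$
With $e(s)=\exp(-1/s^2)$, extended by zero at $s=0$, define the smooth map
$$\beta(w)=\Big(\big(\chi(x_i)(y-e(s)b_i')\big)_{i=1,2,3},\ \ e(s)\sin(\pi/s),\ \ c\,e(s),\ \ v\Big).$$
The last component ensures $\tau=|d\beta|^2\ge1$. Take $n$ from Lemma 5.1, with $\Omega$ a compact neighbourhood of $\operatorname{supp}\mu$. The components of $f$ are
$$f_i=x_i+\tfrac12\langle A_i(x_i)y,y\rangle\quad(i=1,2,3)\qquad\text{and}\qquad (K'/n)^{1/2}z_i\beta_j(w).$$
They are cut off outside a large ball containing the supports of all test functions used below.

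*Property (B).* For $f_i$ use $H_i=h_i(X_x,X_y/\epsilon)$, cut off outside a neighbourhood of $\operatorname{supp}\mu$. Then $\Psi(f_i,H_i)$ is a test function, and near $\operatorname{supp}\mu$,
$$\Psi(f_i,H_i)=(h_i^2+2\mathcal L_ih_i)(X_x,X_y/\epsilon)+O(\epsilon+|X_y|^2).$$
For the other components use $(K'/n)^{1/2}H_{ij}$.

Let $\epsilon=\epsilon_k'$, $T=y/\epsilon$ and $\sigma=e(s)/\epsilon$. We claim that, uniformly in $w$,
$$\min(1,|\beta|^2/\epsilon^2)\ge c_0\Pi(x,T)-o(1).\tag{5.2}$$
This is clear if $\sigma\ge1/c$. If $\sigma$ stays in a compact subset of $(0,\infty)$, then $1/|s|=k+\frac12+O(1/k)$. Hence $\sigma^2\cos^2(\pi/s)\to0$ uniformly on $\{\sigma\le1/c\}$. On that set, Cauchy–Schwarz gives
$$|\beta|^2/\epsilon^2\ge\sum_i\chi(x_i)^2|T-\sigma b_i'|^2+\sigma^2-o(1)\ge c_0\sum_i\chi(x_i)^2|T|^2-o(1).$$
This proves (5.2).

Combining (4.3), Lemma 5.1 and (5.2) gives the local form of (B), with
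$$\Phi=\Phi_0-K'\tau+K'c\qquad\text{on }\operatorname{supp}\mu .$$

*Property (A).* Let $\epsilon=\epsilon_k$. Take $(x,T)$ from Lemma 4.1, and let $\lambda_k$ be the law of
$$(x,y,s,v,z)=(x,\epsilon T,1/k,0,0).$$
Then $\lambda_k\to\mu$. Because $T$ has Gaussian tails, the cutoff of $f$ changes the gain by $o(1)$. So does conditioning on $|y|\le1$, which puts the priors in a fixed compact set. We ignore both in the calculation.

Under $\lambda_k$ we have $|\beta|=c\epsilon$. By (2.2) and $I_\epsilon\le E|S|^2$, the components $(K'/n)^{1/2}z_i\beta_j$ have total gain at most $K'(c^2+\mu[\tau])+o(1)$.

For $f_i$, put $Y=X_y/\epsilon$. Formula (2.1) gives, in $L^2$,
$$S_{f_i}=\epsilon^{-1}\xi_{x_i}+\tfrac12\big(\langle A_iY,Y\rangle-\operatorname{tr}A_i-\langle A_iT,T\rangle\big)+O(\epsilon).$$
Integration by parts in $x_i$ shows that the first term has the same conditional expectation given $X$ as $-(\partial_{x_i}p/p)(x,Y)$. For the second term use the usual Gaussian posterior identities (compare [3]):
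$$E[T-Y\mid x,Y]=\nabla_Yp/p,\qquad E[(T-Y)^{\otimes2}\mid x,Y]=I+\nabla_Y^2p/p .$$
They show that its expectation given $(x,X)$ is $-\operatorname{div}_Y(A_iYp+\frac12A_i\nabla_Yp)/p$. Thus
$$E[S_{f_i}\mid X]=E[\mathcal L_i^*p/p\mid X]+O(\epsilon)\quad\text{in }L^2.$$
By Jensen's inequality, the three components $f_i$ have total gain at most $J^*+o(1)$. Therefore $\limsup I_{\epsilon_k}(f,\lambda_k)+\mu[\Phi]$ is at most the left side of (5.1), which is negative. ∎

## 6. Riemannian Submersions

Fix $f\in C_c^\infty(\mathbb R^D,\mathbb R^m)$ and $W\in C_c^\infty(\mathbb R^D)$. Choose a constant $W_0$ with $W_1=W+W_0\ge1$.

Let $R$ be large, and let $1/\eta$ be an integer which is large depending on $R$. In this section, $C$ and the constants in $O(\cdot)$ do not depend on $R$, $\eta$ or $\epsilon$. The symbol $o(\cdot)$ refers to $\epsilon\to0$ with $R,\eta$ fixed, and is uniform in the prior.

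Regard $f$ and $W$ as functions on $F=\mathbb R^D/2\pi R\mathbb Z^D$. Put
$$\Lambda=\mathbb R^m/2\pi\eta^{-3}\mathbb Z^m,\qquad \Theta=\Lambda\times F,\qquad \gamma(t,w)=t+\eta^2f(w).$$
Give $\Lambda$ the flat metric and $\Theta$ the metric
$$\mathbf g=\langle G(w)dt,dt\rangle+|dw|^2,\qquad G=(I-\eta^4df\,df^{\mathsf T})^{-1}.$$
The gradients of the components of $\gamma$ have Gram matrix $G^{-1}+\eta^4df\,df^{\mathsf T}=I$. So $\gamma$ is a Riemannian submersion.

### 6.1. The embedding

The potential $W$ is supplied by a small, rapidly turning spiral, of the kind introduced by Nash [10].

**Lemma 6.1.** *There is an isometric embedding $\iota$ of $(\Theta,\mathbf g)$ in a Euclidean space of dimension depending only on $m$ and $D$. Translations of $t$ extend to orthogonal transformations, and*
$$\partial_{t_a}\partial_{t_b}\iota=\delta_{a1}\delta_{b1}\,\eta^2\sqrt{W_1}\,\mathbf u+O(\eta^3),\qquad \partial_t\partial_w\iota=O(\eta^3),\qquad \partial_w^2\iota=O(1/R),\tag{6.1}$$
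*where $\mathbf u$ has unit length.*

*Proof.* Let $n_j$ run through the integer vectors $e_a$ and $e_a\pm e_b$ $(a<b)$. The matrices $n_jn_j^{\mathsf T}$ span the symmetric matrices, and $I$ is a combination of them with positive coefficients. Using a fixed linear right inverse, we can write
$$G-\eta^6W_1e_1e_1^{\mathsf T}=\sum_jr_j^2\,n_jn_j^{\mathsf T}.$$
Here each $r_j$ is a positive constant plus $\eta^4$ times a smooth function of $(w,\eta)$, for real $\eta$ near zero. The map
$$\iota_1=\Big(\big(\eta^{-3}r_j\,e^{\mathrm i\eta^3\langle n_j,t\rangle}\big)_j,\ \ \eta^4\sqrt{W_1}\,e^{\mathrm it_1/\eta}\Big)$$
is well defined on $\Theta$. It induces the form $\langle Gdt,dt\rangle+\eta^2\mathbf k_\eta$, where
$$\mathbf k_\eta=\eta^{-8}\sum dr_j^2+\eta^6\big(d\sqrt{W_1}\big)^2$$
is a form on $F$ depending smoothly on $\eta\in[-\eta_0,\eta_0]$.

Choose $A$ such that all the forms $A|dw|^2-\mathbf k_\eta$ are positive definite. Apply Nash's theorem to $F\times S^1$ with the metric $A|dw|^2-\mathbf k_{\eta_0\sin\phi}+d\phi^2$. Restriction to slices gives isometric embeddings $j_\eta$ of $(F,A|dw|^2-\mathbf k_\eta)$, bounded in $C^2$ uniformly in $\eta$.

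Let $\iota_0$ embed $F$ as a product of circles of radius $R$. Then
$$\iota=\big(\iota_1,\ \sqrt{1-A\eta^2}\,\iota_0,\ \eta j_\eta\big)$$
is injective and induces $\mathbf g$. Differentiation gives (6.1) once $\eta$ is small enough in terms of $R$. ∎

Let $\pi$ be the nearest-point projection onto $\Theta$, let $\Gamma=\gamma\circ\pi$, and let $\mathrm B$ be the second fundamental form. For $x$ tangent and $y$ normal, the formula for the Hessian of $\pi$ in [4, §6] gives
$$\nabla d\Gamma_a(x+y,x+y)=\nabla d\gamma_a(x,x)+2\langle\mathrm B(\nabla\gamma_a,x),y\rangle.$$
The Christoffel symbols of $\mathbf g$ are $O(\eta^4)$, and $\nabla\gamma_a=\partial_{t_a}+\eta^2\nabla f_a+O(\eta^4)$. Hence, on $\Theta$,
$$\Delta\Gamma=\eta^2\Delta f+O(\eta^4),\qquad \tfrac12|\nabla d\Gamma|^2=\eta^4\big(\tfrac12|\nabla df|^2+W_1+O(1/R)\big).\tag{6.2}$$

### 6.2. Comparison of the risks

**Proposition 6.2.** *With $\rho_\epsilon^0$ defined by (2.3),*
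$$\limsup_{\epsilon\to0}\big|\eta^{-4}\rho_\epsilon-W_0-\rho^0_\epsilon\big|\le C/R .$$

*Proof. Step 1: reduction to Bayes risks.* Near $\Theta$ write
$$X=\iota(\hat\theta)+\epsilon\nu,\qquad \hat\theta=\pi(X)=(\hat t,\hat w),\qquad \theta=\hat\theta+\epsilon(u,v).$$
Let $\ell=\log(1/\epsilon)$, and let $\mathcal G$ be the event that these quantities are defined and $|\nu|,|u|,|v|\le\ell$. Its complement has probability smaller than any power of $\epsilon$. The loss is bounded, so we may restrict all risks to $\mathcal G$.

On $\mathcal G$, the point $\gamma(\theta)$ lies in a small ball about $U_\Gamma(X)=\Gamma(X)-\frac12\epsilon^2\Delta\Gamma(X)$. Moving an estimate radially into this ball does not increase its loss. Inside the ball the loss is Euclidean, hence convex. Put
$$S=\epsilon^{-2}(U_\Gamma(X)-\gamma(\theta)),\qquad H=E[S\mid X,\mathcal G],\qquad \|H\|^2=E[|H|^2;\mathcal G].$$
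The minimax theorem and the local formula (2.2) give
$$\rho_\epsilon=\sup_{\text{priors}}\Big\{E\,\tfrac12|\nabla d\Gamma|^2(\theta)-\|H\|^2\Big\}+o(1).\tag{6.3}$$
The restricted Bayes risk is concave, upper semicontinuous and invariant under translations of $t$. So it suffices to consider products of the uniform law on $\Lambda$ with a prior $\lambda$ on $F$.

*Step 2: the posterior.* Let $Q=\partial^2\iota_{\hat\theta}((u,v),(u,v))$. On $\mathcal G$, expanding $|X-\iota(\theta)|^2$ shows that the likelihood is proportional to
$$\exp\big(-\tfrac12|\nu|^2-\tfrac12\langle G(\hat w)u,u\rangle-\tfrac12|v|^2\big)\big(1+\epsilon c+o(\epsilon^{3/2})\big),\tag{6.4}$$
where
$$c=\tfrac12\langle\nu,Q\rangle-\tfrac14\langle(\partial_vG)u,u\rangle .$$
Let $E^0$ be the posterior expectation with the last factor of (6.4) omitted. Under $E^0$, the variable $u$ is symmetric and independent of $v$. The law of $v$ is the posterior in the Euclidean problem with observation $\hat w$, restricted to $|v|\le\ell$.

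Put $S^0=\epsilon^{-2}(U_f(\hat w)-f(w))$ and $H^0(\hat w)=E^0S^0$. By (6.2),
$$S=-\epsilon^{-1}u+\eta^2S^0+O(\eta^4)+o(1),\qquad \epsilon S=-u-\eta^2df_{\hat w}(v)+o(\epsilon^{1/2}).$$
Consequently
$$H=\eta^2H^0(\hat w)-\operatorname{Cov}^0\big(u+\eta^2df_{\hat w}(v),\,c\big)+O(\eta^4)+o(1).$$

Let $Z=1+|\nu|+|u|+|v|$. By (6.1), $|c|\le CZ^3/R$. Only the part of $c$ that is odd in $u$ contributes to $\operatorname{Cov}^0(u,c)$. That part is $\langle\nu,\partial_t\partial_w\iota(u,v)\rangle=O(\eta^3Z^3)$. Taking $\eta\le1/R$, we obtain
$$|H-\eta^2H^0(\hat w)|\le C\eta^2R^{-1}E^0Z^4+o(1).\tag{6.5}$$

*Step 3: integration.* The Jacobian of tubular coordinates is $1+o(1)$ on $\mathcal G$. Given $\theta$, the density of $(u,v,\nu)$ on $\mathcal G$ is therefore $1+o(1)$ times that of independent centred Gaussians with covariances $G(w)^{-1},I,I$. By (6.4), $E^0Z^4\le2E[Z^4|X,\mathcal G]$ for small $\epsilon$. Jensen's inequality then gives $\|E^0Z^4\|\le C$.

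The same density comparison shows that $\|H^0(\hat w)\|^2$ is $1+o(1)$ times the gain in the Euclidean problem restricted to $|v|\le\ell$. That restricted gain depends only on $\lambda$ near $\operatorname{supp}f$. Priors on $F$ and on $\mathbb R^D$ may thus be identified by moving mass that is far from the supports of $f$ and $W$. Removing the restriction changes Euclidean Bayes risks by less than any power of $\epsilon$. So (6.5) yields
$$\big|\,\eta^{-2}\|H\|-(1+o(1))\,I_\epsilon(f,\lambda)^{1/2}\big|\le C/R+o(1).\tag{6.6}$$

A prior far from $\operatorname{supp}f$ has gain $o(1)$, and the potentials are bounded. By (6.2) and (6.6), both suprema (2.3) and (6.3) may therefore be restricted to priors with $I_\epsilon\le C$. For these priors, (6.6) gives
$$\big|\eta^{-4}\|H\|^2-I_\epsilon\big|\le C/R+o(1).$$
Together with (6.2), this proves the proposition. ∎

We can now combine the constructions.

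**Theorem 6.3.** *For every $m\ge2$ there are a torus $\Theta$, smoothly embedded in a Euclidean space and carrying the induced metric, and a smooth Riemannian submersion $\gamma$ of $\Theta$ onto a flat $m$-torus, such that*
$$\inf_g\sup_\theta R_\epsilon(g,\theta)=m\epsilon^2+\rho_\epsilon\epsilon^4,$$
*where $\rho_\epsilon$ is bounded as $\epsilon\to0$ and*
$$\limsup_{k\to\infty}\rho_{\epsilon'_k}<\liminf_{k\to\infty}\rho_{\epsilon_k}.$$
*In particular, the second-order minimax risk does not exist.*

*Proof.* Proposition 5.2 and Lemma 2.3 give an oscillating map into $\mathbb R^2$. Append $m-2$ zero components, and take $W$ from Lemma 2.2. The quantity $\rho_\epsilon^0$ is bounded as $\epsilon\to0$, and the gap in Lemma 2.2 does not depend on $R$. Apply Proposition 6.2 with $2C/R$ smaller than this gap. ∎

**Remarks.** 1/ A fixed smooth positive prior has a second-order Bayes risk, by [4, §4], and this is at most $\liminf_{\epsilon\to0}\rho_\epsilon$. In the example, all such priors miss the minimax risk along $\epsilon_k$ by at least $(c-o(1))\epsilon_k^4$, with the same $c>0$.

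2/ The proof gives no useful numerical value for the gap or for $\dim\Theta$.

3/ The construction uses the flat function $e^{-1/s^2}$. We do not know whether the limit exists for all real-analytic data.

## 7. One-dimensional Targets

Let $\Theta$ be any closed submanifold, let $\Lambda$ be a circle, and let $\gamma$ be any smooth map. Critical points are allowed. Put $\mathcal X=\nabla\gamma$ and $V=\frac12|\nabla d\Gamma|^2$.

For a smooth positive prior density $\lambda$, the expansion in [4, §4], restated in [5, Theorem 1.1], says that the Bayes risk is
$$\epsilon^2\int\lambda|d\gamma|^2+\epsilon^4\,\alpha(\lambda)+o(\epsilon^4),\qquad \alpha(\lambda)=\int\Big(V\lambda-\frac{(\operatorname{div}\lambda\mathcal X)^2}{\lambda}\Big).$$
Its curvature term vanishes here because $\mathbf E$ and $\Lambda$ are flat. Let $\alpha=\sup_\lambda\alpha(\lambda)$. As in [8], the problem is governed by a single vector field. The proof below uses the logarithmic substitution customary in this theory.

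**Theorem 7.1.** *For every smooth map from $\Theta$ to a circle, $\rho_\epsilon\to\alpha$ as $\epsilon\to0$.*

*Proof.* The Bayes expansion gives $\liminf\rho_\epsilon\ge\alpha$. For $h\in C^\infty(\Theta)$, consider an estimator equal to $U_\Gamma+\epsilon^2h\circ\pi$ near $\Theta$. By (2.2) and Lemma 2.1, applied locally,
$$\limsup\rho_\epsilon\le\max_\Theta\,(V+h^2+2\mathcal Xh).\tag{7.1}$$

Let $\phi_s$ be the flow of $\mathcal X$. We first show that, for each $\theta$, the operator
$$L_\theta=4\,d^2/ds^2+V(\phi_s\theta)$$
on $L^2(\mathbb R)$ is bounded above by $\alpha$. Take $\omega\in C_c^\infty(\mathbb R)$ of unit norm and a smooth positive probability density $\lambda_0$. Put $\lambda=\int\omega(s)^2(\phi_s)_*\lambda_0\,ds$. Then
$$\operatorname{div}\lambda\mathcal X=\int2\omega\omega'\,(\phi_s)_*\lambda_0\,ds.$$
Cauchy–Schwarz gives $\alpha\ge\int V\lambda-4\int(\omega')^2$. Letting $\lambda_0$ concentrate at $\theta$ proves the bound.

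For a standard Brownian motion $B$, define
$$u_t(\theta)=E\exp\int_0^tV\big(\phi_{\sqrt8B_s}\theta\big)ds=(e^{tL_\theta}1)(0).$$
Derivatives of the flow grow at most exponentially, so $u_t$ is smooth. It is positive and solves $\partial_tu=4\mathcal X^2u+Vu$.

Split the constant function $1$ into its parts inside and outside $[-T^2,T^2]$. The spectral bound, the uniform boundedness of $e^{L_\theta}:L^2\to L^\infty$, and the Gaussian tail estimate give
$$\max_\Theta u_T\le CTe^{\alpha T}+Ce^{CT-cT^3}\qquad(T\ge1).$$

The functions $h_t=2\mathcal X\log u_t$ satisfy $V+h_t^2+2\mathcal Xh_t=\partial_t\log u_t$. By convexity, their average $h=T^{-1}\int_0^Th_t\,dt$ satisfies
$$V+h^2+2\mathcal Xh\le T^{-1}\log u_T.$$
Insert this $h$ in (7.1) and let $T\to\infty$. This gives $\limsup\rho_\epsilon\le\alpha$. ∎
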